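\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\rc}{\rho_{\mathrm{c}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\step}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A Critical Load for Learning the Age-Optimal Update Rate in Preemptive LCFS Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor that does not know its channel has to learn how often to send updates. Inoue, Mandjes and Ravner recently proposed doing so by stochastic gradient descent on an analytical formula for the Age of Information (AoI). We determine the limits of this approach, and of all other rate-selection policies, in their preemptive LCFS M/GI/1 example without generation cost. The service-time distribution is arbitrary with mean at most one, and at each reception a Poisson rate is chosen from an interval that contains $1$ and has upper end $R>1$. Regret is the excess stationary mean AoI of the current rate, integrated over time until the $N$-th reception. We show that there is a critical load $\rc=1+\tanh 1\approx1.7616$. The minimax regret has order $\log N$ for $R<\rc$, order $N^{1/4}$ for $R=\rc$, and order $\sqrt N$ for $R>\rc$. Our bounds match up to constant factors throughout the transition. They also match uniformly in $R\ge1.9$, where the minimax regret has order $\min\{N,R+\sqrt{N\log R}\}$. The same threshold governs gradient descent. Up to $\rc$, every stationary point is globally optimal. Beyond it, a two-point service-time distribution traps the algorithm with positive probability, so that its regret is linear.
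\end{abstract}

\section{Introduction}

Remote monitoring is useful only if the monitor's information is recent. The \emph{Age of Information} (AoI) \cite{Kaul} makes this requirement quantitative, and the generation rate of updates is the simplest means of controlling it. Under the preemptive last-come first-served (LCFS) discipline, a new packet replaces the one in service. A low rate then leaves the server idle, while a high rate may prevent packets from ever finishing. For Poisson generation at rate $\lambda$ and service times distributed as $H$, the mean AoI is $1/(\lambda\E[e^{-\lambda H}])$ \cite{Najm,Inoue2019}. The best rate thus depends on a distribution that is often unknown.

Inoue, Mandjes and Ravner \cite{IMR} address this problem by estimating the few quantities that enter the analytical gradient and running stochastic gradient descent (SGD). They prove almost sure convergence when the objective has a unique stationary point, and they establish convexity for two first-come first-served models. For the preemptive model, their Example~3, they verify the conditions on the estimator but not the uniqueness condition. They give no convergence rate. This leaves two questions. For which ranges of rates does the gradient lead to the optimum? And how much must any policy lose while learning?

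Regret bounds are available for related models. Tang et al.\ \cite{Tang} obtain matching logarithmic bounds for generate-at-will sampling with bounded delays. Chen et al.\ \cite{Chen} obtain polylogarithmic regret for pricing in a queue, under a convexity assumption. Preemption is a form of restart, and Cayci et al.\ \cite{Cayci} give upper bounds for learning deterministic restart times. Pal and Prasad \cite{Pal} show that the mean completion time under Poisson restart can have competing local minima. In dynamic pricing, a contrast between logarithmic and square-root regret was found by Broder and Rusmevichientong \cite{Broder}, where it is caused by uninformative prices. We know of no earlier regret bound, or sharp distribution-free unimodality threshold, for the model studied here.

We assume that $\E[H]\le1$, that the admissible rates form an interval containing $1$ with upper end $R$, and that generating packets is free. Regret is measured through the stationary mean AoI over $N$ receptions. Our contributions are the following.

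\begin{itemize}
\item We show that the mean AoI is unimodal for every service-time distribution if and only if $R\le\rc:=1+\tanh1$. For every $R>\rc$, there is a distribution on which the SGD algorithm of \cite{IMR} has linear regret, whatever its admissible step sizes, sample sizes and starting point.

\item We prove that the minimax regret has order $\log N$, $N^{1/4}$ or $\sqrt N$ according as $1<R<\rc$, $R=\rc$ or $R>\rc$. The transition takes place in a window of width $N^{-1/4}$, which we resolve up to constant factors. A single greedy policy without tuning parameters attains these rates for $R\le1.9$.

\item For $R\ge1.9$, we prove that the minimax regret has order $\min\{N,R+\sqrt{N\log R}\}$, uniformly in $N$ and $R$. The term $R$ is the price of finding out whether high rates are safe to try. The factor $\log R$ counts the scales of rates that have to be compared.
\end{itemize}

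Several of our tools are standard: the interpolation method for moment problems \cite{Karlin}, the van Trees inequality \cite{Gill} (applied to regret as in \cite{Broder}), and the averaging argument for bandit lower bounds \cite{Auer}. Our policy for large $R$ borrows ideas from the MOSS index \cite{MOSS} and from regret balancing \cite{Balancing}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:critical} identifies the critical load and its effect on SGD. Section~\ref{sec:regret} determines the minimax regret, and Section~\ref{sec:conclusion} concludes. Two proofs are deferred to the appendices.

\section{Model, problem statement, leading example}\label{sec:model}

In this section we define the system and the regret. We then introduce the family of distributions behind most of our lower bounds.

\subsection{Information Update System}

Service times are i.i.d.\ copies of $H$. Their law $F$ belongs to the class $\cP$ of distributions on $[0,\infty)$ with mean at most $1$. Rates are chosen from $\cL=[\lambda_{\min},R]$, where $0<\lambda_{\min}\le1<R$.

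The server is empty at time $\beta_0=0$ and at each reception time $\beta_1,\beta_2,\ldots$. We call $(\beta_{\ell-1},\beta_\ell]$ the $\ell$-th \emph{cycle}. During this cycle, packets are generated by a Poisson process with rate $\lambda_\ell$. A packet is delivered if its service time is shorter than the exponential gap $G$ to the next generation, and is discarded otherwise. Let $K_\ell$ be the number of packets generated in the cycle, and let $D_\ell$ be the delay of the delivered one. Put
\[
f(\lambda):=\E[e^{-\lambda H}],\qquad \nu(\lambda):=\lambda f(\lambda),\qquad A(\lambda):=1/\nu(\lambda).
\]
Given the past and $\lambda_\ell=\lambda$, the count $K_\ell$ is geometric with mean $1/f(\lambda)$, and $D_\ell$ has law $e^{-\lambda x}F(\dd x)/f(\lambda)$. Both the mean cycle length and the stationary mean AoI equal $A(\lambda)$ \cite[Sec.~V]{Najm}.

Jensen's inequality gives $\lambda e^{-\lambda}\le\nu(\lambda)\le\lambda$. With $Y=\lambda H$, we have
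\begin{equation}\label{eq:derivs}
\nu'(\lambda)=\E[(1-Y)e^{-Y}],\qquad \lambda\nu''(\lambda)=\E[Y(Y-2)e^{-Y}].
\end{equation}
As noted in \cite{IMR}, $Y$ and $e^{-Y}$ have non-positive covariance. Hence $\nu$ is non-decreasing on $(0,1]$, and it has a maximizer over $(0,R]$ that lies in $[1,R]$. We fix such a maximizer $\lambda_*$, and write $\nu_*:=\nu(\lambda_*)\ge1/e$ and $A_*:=1/\nu_*$.

\subsection{Problem Statement}

A \emph{policy} $\pi$ chooses $\lambda_\ell\in\cL$ at time $\beta_{\ell-1}$. It may use all earlier generation and reception times, independent randomization, and the horizon $N$. This includes policies that hold the rate fixed over batches, as in \cite{IMR}. The policies that we construct observe only $D_\ell$ and $K_\ell$, which the monitor can read from timestamps and sequence numbers.

The \emph{regret} is the time integral of the objective gap used in \cite{IMR}:
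\begin{equation}\label{eq:regret}
\Reg_N(\pi,F):=\E\sum_{\ell=1}^N(\beta_\ell-\beta_{\ell-1})\{A(\lambda_\ell)-A_*\}=\E\sum_{\ell=1}^N r(\lambda_\ell),
\end{equation}
where
\begin{equation}\label{eq:r}
r(\lambda):=A(\lambda)\{A(\lambda)-A_*\}=\frac{\nu_*-\nu(\lambda)}{\nu(\lambda)^2\nu_*}\ge\frac{\nu_*-\nu(\lambda)}{R^3}.
\end{equation}
We study the minimax regret
\[
\Reg^*_N(R):=\inf_\pi\sup_{F\in\cP}\Reg_N(\pi,F).
\]
Our bounds on it do not depend on $\lambda_{\min}$.

\begin{remark}\label{rem:realized}
The area under the AoI sample path in cycle $\ell$ is $D_{\ell-1}\tau+\tau^2/2$, where $\tau$ is the cycle length and $D_0:=0$. At rate $\lambda$ we have $\E[\tau^2]/2=A(\lambda)^2-A(\lambda)\E[D_\ell]$ \cite[Eqs.~(22), (33)]{Najm}. The expected total area, minus $A_*\E[\beta_N]$, therefore equals
\[
\Reg_N(\pi,F)+\E\sum_{\ell<N}D_\ell\{A(\lambda_{\ell+1})-A(\lambda_\ell)\}-\E[D_NA(\lambda_N)].
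\]
All our hard instances satisfy $H\le2$. For fixed $\cL$, the correction is then $O(1+\E\sum_{\ell<N}|\lambda_{\ell+1}-\lambda_\ell|)$. Our lower bounds thus extend to the realized AoI of any policy for which this total variation is of smaller order than the bound. We make no such claim for other policies.
\end{remark}

\subsection{Example: Two-Point Service Times}

Let $\delta_x$ denote the unit mass at $x$. For $q\in(0,1)$ and $x>0$, define
\[
F_{q,x}:=\frac{q\delta_0+\delta_x}{1+q}.
\]
This law belongs to $\cP$ if and only if $x\le1+q$. It satisfies
\begin{equation}\label{eq:twopoint}
\nu(\lambda)=\frac{g_q(\lambda x)}{x(1+q)},\qquad g_q(y):=y(q+e^{-y}),\qquad g_q'(y)=q-\varphi(y),
\end{equation}
where $\varphi(y):=(y-1)e^{-y}$. The function $\varphi$ increases on $[0,2]$ and decreases afterwards, with maximum $e^{-2}$. As $q$ falls below $e^{-2}$, two stationary points therefore appear at $y=2$. The load $\lambda\E[H]$ at which this happens is
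\begin{equation}\label{eq:rc}
\frac{2}{1+e^{-2}}=1+\tanh1=\rc .
\end{equation}
Since $|\varphi''|\le1/4$ on $[1.8,2.2]$, we also have
\begin{equation}\label{eq:phi}
e^{-2}-\varphi(y)\le(y-2)^2/8,\qquad |y-2|\le1/5.
\end{equation}

\section{The Critical Load and its Effect on Gradient Descent}\label{sec:critical}

In this section we show that no distribution loses unimodality at a lower load than the two-point example does. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $\eta:=R-\rc$ and $\eta^\pm:=\max\{\pm\eta,0\}$.

\begin{theorem}\label{thm:shape}
Let $s:=4/(1+e^2)$ and $w(\lambda):=\lambda^{-s}\nu'(\lambda)$. For every $F\in\cP$ and $\lambda>0$,
\begin{equation}\label{eq:diffineq}
w'(\lambda)\le2e^{-2}\lambda^{-1-s}(\lambda-\rc).
\end{equation}
In particular, if $R\le\rc$, then $A$ has at most one stationary point in $\cL$, and such a point is its unique minimizer on $\cL$.
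\end{theorem}

\begin{proof}
Consider
\[
d(y):=(y-\rc)e^y-\rc(y-1)-\tfrac12e^2y(y-2).
\]
By \eqref{eq:rc}, $(2-\rc)e^2=\rc$, so that $d(0)=d(2)=d'(2)=0$. Moreover, $d'''(y)=(y+3-\rc)e^y>0$ for $y\ge0$. For each $y\ge0$, the remainder formula for Hermite interpolation gives $d(y)=d'''(z)\,y(y-2)^2/6$ with some $z\ge0$. Hence $d\ge0$ on $[0,\infty)$. By \eqref{eq:derivs},
\[
0\le\E[d(Y)e^{-Y}]=\lambda\E[H]-\rc+\rc\nu'(\lambda)-\tfrac12e^2\lambda\nu''(\lambda).
\]
Since $s=2\rc e^{-2}$ and $w'=\lambda^{-1-s}(\lambda\nu''-s\nu')$, this yields \eqref{eq:diffineq}. Thus $w$, which has the sign of $\nu'$, is strictly decreasing on $(0,\rc]$.
\end{proof}

The same inequality limits how flat the objective can be near its optimum.

\begin{lemma}\label{lem:growth}
Let $R\le2$, $F\in\cP$, $\lambda\in[1,R]$ and $\delta:=|\lambda-\lambda_*|$. Then
\[
\nu_*-\nu(\lambda)\ge c(\delta^3+\eta^-\delta^2)-C\eta^+\delta^2 .
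\]
\end{lemma}

\begin{proof}
By \eqref{eq:diffineq}, $w'(v)\le-c(R-v+\eta^-)+C\eta^+$ on $[1,R]$. Suppose that $\lambda>\lambda_*$, so that $w(\lambda_*)=0$. For $u\in[\lambda_*,\lambda]$ we have $1\le u^s\le2$, and therefore
\[
-\nu'(u)\ge c\int_{\lambda_*}^u(\lambda-v+\eta^-)\,\dd v-C\eta^+\delta .
\]
If $\lambda<\lambda_*$, then $w(\lambda_*)\ge0$, and for $u\in[\lambda,\lambda_*]$ we obtain
\[
\nu'(u)\ge c\int_u^{\lambda_*}(\lambda_*-v+\eta^-)\,\dd v-C\eta^+\delta .
\]
In both cases, integration over $u$ gives the claim.
\end{proof}

We next turn to SGD. The algorithm of \cite{IMR} uses rate $\lambda^{\step k}$ for a batch of $n^{\step k}$ observations, and then sets
\begin{equation}\label{eq:sgd}
\lambda^{\step{k+1}}=\Pi_{\cL}\bigl[\lambda^{\step k}-\gamma^{\step k}\{A'(\lambda^{\step k})+e^{\step k}\}\bigr].
\end{equation}
Here $\Pi_\cL$ is the projection onto $\cL$, and $e^{\step k}$ is the error of the gradient estimate. The step sizes and sample sizes are deterministic, and
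\begin{equation}\label{eq:sgdcond}
\gamma^{\step k}\to0,\quad\sum_k\gamma^{\step k}=\infty,\quad\sum_k\frac{\gamma^{\step k}}{\sqrt{n^{\step k}}}<\infty,\quad
\E\bigl[|e^{\step k}|\,\big|\,\text{past}\bigr]\le\frac{C_F}{\sqrt{n^{\step k}}},
\end{equation}
with $C_F$ independent of $k$. The estimator in \cite[Sec.~IV-C]{IMR} satisfies the last condition whenever $H\le2$, provided that its estimate of $f(\lambda)$ is truncated from below at a positive level not exceeding $e^{-2R}$.

\begin{theorem}\label{thm:sgd}
Let $R>\rc$. There are a two-point law $F$ with mean $1$ and a number $b\in(1,R)$ with the following properties.
\begin{enumerate}
\item[(i)] $A'(b)>0$ and $\min_{\lambda\le b}A(\lambda)>A_*$. If $R>6$, this minimum is at least $(R/6)A_*$.
\item[(ii)] Consider any algorithm \eqref{eq:sgd} that satisfies \eqref{eq:sgdcond} for all laws supported on $[0,2]$, and any starting point. Under $F$, with positive probability, $\lambda^{\step k}\le b$ for all large $k$. Consequently, $\liminf_N\Reg_N/N>0$.
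\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $F=F_{q,x}$ with $x=1+q$, and let $b=2/x$. At $q=e^{-2}$, the function $g_q$ is strictly increasing and $Rx>2$. By continuity, for $q$ slightly below $e^{-2}$ we still have $Rx>2$ and $g_q(Rx)>\max_{[0,2]}g_q$, while now $g_q'(2)<0$. If $R>6$, take $q=1/10$ instead. Then $g_q'(2)<0$, $g_q(Rx)\ge0.11R$, and $\max_{[0,2]}g_q\le0.2+1/e<0.66$.

(ii) Choose $a\in(1,b)$ such that $A'>0$ on $[a,b]$. We first run the algorithm under the deterministic law $\delta_x$. Its objective $e^{\lambda x}/\lambda$ has a derivative that is positive and bounded away from zero on $[a,R]$. By \eqref{eq:sgdcond}, $\sum_k\gamma^{\step k}|e^{\step k}|<\infty$ almost surely, while $\sum_k\gamma^{\step k}=\infty$. The iterates therefore cannot remain above $a$ from some time on. Hence there are arbitrarily large $k_0$ for which $\{\lambda^{\step{k_0}}\le a\}$ has positive probability.

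The same event has positive probability under $F$. Indeed, only finitely many packets precede iteration $k_0$, and under $F$ each has service time $x$ with probability $1/(1+q)$.

We now work under $F$. Take $k_0$ so large that $\gamma^{\step k}\max_\cL|A'|\le(b-a)/2$ for $k\ge k_0$, and that
\[
\sum_{k\ge k_0}\gamma^{\step k}|e^{\step k}|<\frac{b-a}{2}
\]
has probability at least $1/2$ given the past. Suppose that this inequality holds and that $\lambda^{\step{k_0}}\le a$. If a later iterate exceeded $b$, consider the first one that does, and the last earlier iterate that is at most $a$. From there, the true gradient contributes at most $(b-a)/2$ in the first step and a negative amount in each later step. The errors contribute less than $(b-a)/2$ in total. The projection does not raise any of these iterates, since they exceed $a>\lambda_{\min}$. This is a contradiction. On an event of positive probability, the cost $r(\lambda_\ell)$ is therefore bounded away from zero after iteration $k_0$.
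\end{proof}

The framework of \cite{IMR} also allows a convex generation cost $\kappa(\lambda)$. The next result, proved in Appendix~\ref{app:convex}, gives strict convexity of $A+\kappa$ below a slightly smaller load.

\begin{proposition}\label{prop:convex}
Let $\Phi(m,y):=(1-e^{-y})/y+e^{-y}/m$ and $y(m):=2(m+1/m-1)$. Define $\rho_1$ by
\[
1/\rho_1:=\sup_{0<m\le1}\Phi(m,y(m)).
\]
If $R<\rho_1$, then $A''>0$ on $\cL$ for every $F\in\cP$.
\end{proposition}

\begin{remark}
Numerically, $\rho_1\approx1.735$. The experiments in \cite{IMR} use $\cL=[0.2,5]$ and $\kappa(\lambda)=\lambda/4$, and unimodality can fail there as well. For $F_{1/9,\,10/9}$, the values of $A+\kappa$ at $\lambda=1,3,5$ are approximately $2.77$, $3.27$ and $3.18$. The cost was introduced in \cite{IMR} on the grounds that $A$ decreases whenever the support of $H$ starts at zero. This is not always so: Erlang-2 service with mean $1$ gives $A(\lambda)=(1+\lambda/2)^2/\lambda$, which is minimal at $\lambda=2$.
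\end{remark}

\section{Minimax Regret and Optimal Policies}\label{sec:regret}

We can now state our main result.

\begin{theorem}\label{thm:main}
Fix $R_0>1$, and recall that $\eta=R-\rc$. For all $N\ge1$, $R\ge R_0$ and $\lambda_{\min}\in(0,1]$,
\[
\Reg_N^*(R)\asymp
\begin{cases}
|\eta|^{-1}\log\bigl(1+|\eta|N^{1/4}\bigr), & R<\rc,\\[2pt]
N^{1/4}+\eta\sqrt N, & \rc\le R\le1.9,\\[2pt]
\min\bigl\{N,\;R+\sqrt{N\log R}\bigr\}, & R\ge1.9.
\end{cases}
\]
Here $\asymp$ means that the ratio of the two sides lies between positive constants that depend only on $R_0$.
\end{theorem}

No transition occurs at $R=1.9$, where the last two expressions both have order $\sqrt N$. Sections~\ref{sec:greedy} and~\ref{sec:lowernear} prove the first two cases, and Sections~\ref{sec:lowerwide} and~\ref{sec:upperwide} prove the third.

\subsection{A Greedy Policy for $R\le1.9$}\label{sec:greedy}

A delay observed at one rate can be reweighted to evaluate another. Define
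\[
X_i(\mu):=\frac{\mu}{\lambda_i}\,e^{(\lambda_i-\mu)D_i},\qquad\text{so that}\qquad\E[X_i(\mu)\mid\text{past}]=A(\lambda_i)\,\nu(\mu).
\]
The unknown factor $A(\lambda_i)$ does not depend on $\mu$, so it does not affect the location of the maximum. The \emph{greedy policy} on a closed interval $I\subseteq[1,R]$ starts at the left endpoint of $I$. It then takes $\lambda_{n+1}$ to be the smallest maximizer of $\sum_{i\le n}X_i(\mu)$ over $\mu\in I$.

Write $\sum_{i\le n}X_i(\mu)=S_n\nu(\mu)+M_n(\mu)$, where $S_n:=\sum_{i\le n}A(\lambda_i)\ge n/\nu_*$. For each $\mu$, the process $M_n(\mu)$ and its derivatives in $\mu$ are martingales. If $\lambda_*\in I$, the choice of $\lambda_{n+1}$ gives
\begin{equation}\label{eq:greedy}
\Delta_n:=\nu_*-\nu(\lambda_{n+1})\le\frac{\nu_*}{n}\{M_n(\lambda_{n+1})-M_n(\lambda_*)\}.
\end{equation}

\begin{proof}[Proof of the upper bound for $R\le1.9$]
We use the greedy policy on $[1,R]$. Both $|X_i'(\mu)|$ and $|X_i''(\mu)|$ are at most $C(1+D_i^2)e^{(\lambda_i-\mu)D_i}$. Given $\lambda_i=\lambda$, their second moments are at most
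\[
C\,\E\bigl[(1+H^2)^2e^{-(2\mu-\lambda)H}\bigr]/f(\lambda)\le C,
\]
because $2\mu-\lambda\ge0.1$ and $f(\lambda)\ge e^{-2}$. Let $\xi_n:=\max_{[1,R]}|M_n'|/n$. From $n\xi_n\le|M_n'(1)|+\int_1^R|M_n''(\mu)|\,\dd\mu$ we obtain $\E[\xi_n^2]\le C/n$.

Put $\delta=|\lambda_{n+1}-\lambda_*|$. By \eqref{eq:greedy}, $\Delta_n\le2\delta\xi_n$. Lemma~\ref{lem:growth} then gives
\[
\delta^2+\eta^-\delta\le C(\xi_n+\eta^+\delta).
\]
Hence $\delta\le C(\sqrt{\xi_n}+\eta^+)$, and also $\delta\le C\xi_n/|\eta|$ if $\eta<0$. It follows that
\[
\E[\Delta_n]\le
\begin{cases}
C\min\{n^{-3/4},\,(|\eta|n)^{-1}\},&\eta<0,\\
C(n^{-3/4}+\eta n^{-1/2}),&\eta\ge0.
\end{cases}
\]
Since $\nu\ge e^{-2}$ on $[1,R]$, we have $r(\lambda_{n+1})\le C\Delta_n$ and $r(\lambda_1)\le C$. Summing over $n<N$ gives the claim; for $\eta<0$, split the sum at $n=\eta^{-4}$.
\end{proof}

\subsection{Lower Bounds for Bounded $R$}\label{sec:lowernear}

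We use the laws $F_{q,x}$ with $x$ fixed and $q$ unknown. Attach an i.i.d.\ list of service times to each cycle $\ell$, and let $T_\ell$ be the position of the first zero in that list. A packet with zero service time is always delivered, so the cycle uses at most $T_\ell$ entries. The first $n$ cycles of any policy can therefore be simulated from $T_1,\ldots,T_n$ and randomness whose law does not depend on $q$.

The $T_\ell$ are i.i.d.\ geometric with parameter $q/(1+q)$. For parameters bounded away from zero, the Fisher information of $T_\ell$ about $q$ is bounded, and the Kullback--Leibler divergence between $q$ and $q'$ is at most $C(q-q')^2$.

Let $\varepsilon:=\varepsilon_0/\sqrt N$, where $\varepsilon_0\le1/100$ is a sufficiently small absolute constant.

\begin{lemma}\label{lem:twopoint}
Suppose that $\bar y\in[2-\sqrt\varepsilon,\,2.2]$ satisfies
\begin{equation}\label{eq:feasible}
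\bar y\le R\{1+\varphi(\bar y)-\varepsilon\}.
\end{equation}
Then $\Reg_N^*(R)\ge cR^{-3}N\varepsilon\max\{\sqrt\varepsilon,\,\bar y-2\}$.
\end{lemma}

\begin{proof}
Let $x=\bar y/R$ and
\[
q:=\sup_{0\le y<\bar y}\frac1{\bar y-y}\int_y^{\bar y}\varphi(t)\,\dd t .
\]
Then $0.13\le\varphi(\bar y)\le q\le e^{-2}$, and $\bar y$ maximizes $g_q$ on $[0,\bar y]$ by \eqref{eq:twopoint}. By \eqref{eq:feasible}, both laws $F_{q\pm\varepsilon,x}$ belong to $\cP$.

Define the gaps $u_\pm(z):=\max_{[0,\bar y]}g_{q\pm\varepsilon}-g_{q\pm\varepsilon}(z)$. Since $g_q$ is affine in $q$, for all $y,z\in[0,\bar y]$ we have
\begin{align}
u_+(z)+u_-(z)&\ge g_{q+\varepsilon}(\bar y)+g_{q-\varepsilon}(y)-2g_q(\bar y)\notag\\
&=\varepsilon(\bar y-y)-\int_y^{\bar y}\{q-\varphi(t)\}\,\dd t.\label{eq:sumgap}
\end{align}
If $\bar y>2$, the supremum defining $q$ is attained at some $y\le2$, because $\varphi$ decreases beyond $2$. For this $y$ the integral vanishes, so \eqref{eq:sumgap} is at least $\varepsilon(\bar y-2)$. If $|\bar y-2|\le\sqrt\varepsilon$, take $y=\bar y-\sqrt\varepsilon$. The integrand is then at most $\varepsilon/2$ by \eqref{eq:phi}, so \eqref{eq:sumgap} is at least $\varepsilon^{3/2}/2$. In all cases,
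\[
u_++u_-\ge\chi:=\tfrac12\varepsilon\max\{\sqrt\varepsilon,\,\bar y-2\}.
\]
By Pinsker's inequality, the two laws of $(T_1,\ldots,T_N)$ are within total variation distance $C\varepsilon_0\le1/2$. Hence $\E_+[u_+(\lambda_\ell x)]+\E_-[u_-(\lambda_\ell x)]\ge\chi/2$ for every $\ell\le N$. Summing over $\ell$ and using \eqref{eq:r} and \eqref{eq:twopoint} completes the proof.
\end{proof}

Below the critical window we need the van Trees inequality \cite{Gill} in the following form. Let $t$ have the density $(2/h)\sin^2(\pi(t-t_0)/h)$ on $[t_0,t_0+h]$. Given $t$, take $n$ i.i.d.\ observations from a smooth family with Fisher information at most $\mathcal I$. Then every estimator $\hat t$ satisfies
\begin{equation}\label{eq:vantrees}
\E[(\hat t-t)^2]\ge(n\mathcal I+4\pi^2/h^2)^{-1}.
\end{equation}

\begin{proof}[Proof of the lower bound for $R\le1.9$]
By \eqref{eq:rc} and \eqref{eq:phi}, condition \eqref{eq:feasible} holds if $|\bar y-2|\le1/5$ and
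\begin{equation}\label{eq:feasible2}
\bar y-2\le(1+e^{-2})\eta-2\varepsilon-(\bar y-2)^2/4 .
\end{equation}

\emph{Case $\eta\ge0$.} As $\eta<0.14$, the value $\bar y=2+\eta-3\varepsilon$ satisfies \eqref{eq:feasible2}. Lemma~\ref{lem:twopoint} gives the bound $cN\varepsilon(\sqrt\varepsilon+\eta)\ge c(N^{1/4}+\eta\sqrt N)$.

\emph{Case $-\sqrt\varepsilon/2\le\eta<0$.} The value $\bar y=2-\sqrt\varepsilon$ satisfies \eqref{eq:feasible2}. We obtain the bound $cN^{1/4}$, which suffices because $\log(1+z)\le z$.

\emph{Case $\eta<-\sqrt\varepsilon/2$.} Here constants may depend on $R_0$. The function $\psi(t):=t/(1+\varphi(t))$ maps $[1,2]$ onto $[1,\rc]$. On this interval $0\le t\varphi'(t)\le1/e$, so $1/3\le\psi'\le1$. Let $h:=\min\{|\eta|,R-1\}/2$, so that $h\ge c|\eta|$. Define $t_0$ by $\psi(t_0)=R-h$. Then
\[
t_0-1\ge(R_0-1)/2,\qquad h<2-t_0\le5|\eta| .
\]
Set $x=1+\varphi(t_0)$, and consider the laws $F_{\varphi(t),x}$ for $t\in[t_0,t_0+h]$. They belong to $\cP$, and $\varphi(t)\ge c$. The rate $t/x$ lies in $[R-h,R]$ and is a stationary point. By Theorem~\ref{thm:shape}, it equals $\lambda_*$.

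The Fisher information of $T_\ell$ about $t$ is at most $C\varphi'(t)^2\le C\eta^2$. Let $\hat t:=x\max\{\lambda_{n+1},1\}$. Since $\nu$ is non-decreasing on $(0,1]$, Lemma~\ref{lem:growth} and \eqref{eq:r} give $r(\lambda_{n+1})\ge c|\eta|(\hat t-t)^2$. By \eqref{eq:vantrees},
\[
\Reg_N^*(R)\ge c\sum_{n=0}^{N-1}\frac{|\eta|}{n\eta^2+\eta^{-2}}\ge\frac{c}{|\eta|}\log(1+N\eta^4).
\]
In this case $z:=|\eta|N^{1/4}\ge\sqrt{\varepsilon_0}/2$, so $\log(1+z^4)\ge c\log(1+z)$.
\end{proof}

The value of $\bar y$ used for $R=1.9$ exceeds $2.1$, and it satisfies \eqref{eq:feasible} for every larger $R$. Lemma~\ref{lem:twopoint} thus also gives
\begin{equation}\label{eq:sqrt}
\Reg_N^*(R)\ge cR^{-3}\sqrt N,\qquad R\ge1.9 .
\end{equation}

\subsection{Lower Bounds for Large $R$}\label{sec:lowerwide}

By \eqref{eq:sqrt}, we may assume that $R$ exceeds a large absolute constant. The lower bound in the third case of Theorem~\ref{thm:main} then follows from the next two lemmas. The first rests on the fact that a high rate is very costly unless short service times exist.

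\begin{lemma}\label{lem:needle}
If $R\ge100$, then $\Reg_N^*(R)\ge\frac13\min\{N,\lfloor R/100\rfloor\}$.
\end{lemma}

\begin{proof}
Let $F_0=\delta_1$ and $F_1=p\delta_0+(1-p)\delta_1$, with $p=2/R$. Under $F_0$ we have $A(\lambda)=e^\lambda/\lambda$ and $A_*=e$, so $r(\lambda)\ge e^\lambda/3$ for $\lambda>2$. Under $F_1$ we have $\nu_*\ge2$ and $\nu\le1$ on $(0,2]$, so $r(\lambda)\ge1/2$ for $\lambda\le2$.

Let $n=\min\{N,\lfloor R/100\rfloor\}$, and suppose that a policy has regret at most $n/3$ under $F_0$. Then
\[
\E_0\sum_{\ell\le n}e^{\lambda_\ell}\mathbf 1\{\lambda_\ell>2\}\le n .
\]
In expectation under $F_0$, at most $n/7$ of the first $n$ cycles use a rate above $2$, and the first $n$ cycles contain at most $(e^2+1)n\le9n$ packets.

Couple the two systems by replacing each service time by zero, independently, with probability $p$. The first $n$ cycles coincide except with probability at most $9np\le0.18$. Under $F_1$, the expected number of cycles with a rate of at most $2$ is therefore at least $(6/7-0.18)n\ge2n/3$. The regret under $F_1$ is then at least $n/3$.
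\end{proof}

The second lemma uses a distribution with about $\log R$ equally good rates. Because of preemption, the total information that one cycle carries about all of them is bounded.

\begin{lemma}\label{lem:scales}
If $R$ is sufficiently large and $N\ge R$, then $\Reg_N^*(R)\ge c\sqrt{N\log R}$.
\end{lemma}

\begin{proof}
Let $k(y):=ye^{1-y}$, which has maximum $k(1)=1$. For $j\ge1$, put $x_j=B^{-2j}$ and $I_j=[B^{2j-1},B^{2j+1}]$, and let $I_j^\circ$ be the interior of $I_j$. Fix an absolute constant $B\ge10$ so large that
\[
\sum_{j:\,\lambda\notin I_j^\circ}k(\lambda x_j)\le\frac1{20}\qquad\text{for all }\lambda>0 .
\]
This is possible because the arguments $\lambda x_j$ in the sum belong to a geometric sequence with ratio $B^2$ and avoid $(1/B,B)$. Note that $\sum_jex_j\le1/10$, and that $\lambda e^{-\lambda}\le1/20$ for $\lambda\ge B$. Let $J$ be the largest integer with $B^{2J+1}\le R$. For $R\ge B^5$ we have $J\ge\max\{2,c\log R\}$.

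\emph{A law with $J$ optima.} For $\mathbf a\in[1/2,1]^J$, place mass $p_j=ea_jx_j$ at $x_j$, and place the remaining mass $p_0\ge0.9$ at $1$. This law belongs to $\cP$, and
\[
\nu(\lambda)=\sum_{j=1}^Ja_jk(\lambda x_j)+p_0\lambda e^{-\lambda}.
\]
On $I_j$, all terms other than the $j$-th add up to at most $1/10$. Hence $m_j(\mathbf a):=\max_{I_j}\nu$ lies in $[a_j,a_j+1/10]$. The continuous map $\mathbf a\mapsto(1+a_j-m_j(\mathbf a))_{j\le J}$ thus sends the cube into itself, and it has a fixed point by Brouwer's theorem.

Let $F_0$ be the corresponding law, and write $\nu_0$ for its function $\nu$. On each $I_j$ the maximum of $\nu_0$ equals $1$, and it is attained at a point where $a_jk(\lambda x_j)\ge0.9$. Outside these intervals, $\nu_0\le1/20+1/e<1$.

\emph{Alternatives.} For $\omega\in(0,1]$ and $1\le j\le J$, let
\[
F_j:=F_0+\omega p_j\{\delta_{x_j}-F_0(\,\cdot\mid H>x_j)\}\in\cP .
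\]
This multiplies the hazard $h_j:=\Prob_0(H=x_j\mid H\ge x_j)$ by $1+\omega$, and leaves all other hazards unchanged. Note that $h_j\le\min\{4x_j,1/9\}$. Since $H>x_j$ implies $H\ge B^2x_j$,
\[
\omega\{a_jk(\lambda x_j)-B^{-2}\}\le\nu_j(\lambda)-\nu_0(\lambda)\le\omega k(\lambda x_j).
\]
Thus $1+0.8\omega\le\max_{\cL}\nu_j\le2$, while $\nu_j\le1+\omega/20$ outside $I_j^\circ$. Under $F_j$, each cycle with a rate outside $I_j^\circ$ therefore costs at least $\omega/16$.

\emph{Information.} Generate each service time by tossing independent coins at the atoms, in increasing order, with the hazards as success probabilities. The observed fate of a packet is determined by its gap $G$ and the coins at atoms below $G$. The laws $F_0$ and $F_j$ differ only in the coin at $x_j$, whose divergence is at most $2\omega^2h_j$. At rate $\lambda$, this coin matters with probability at most $e^{-\lambda x_j}$.

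Under $F_0$, a cycle at rate $\lambda$ contains $\lambda/\nu_0(\lambda)$ packets on average. Let $\Prob_j$ be the law of the history of $N$ cycles under $F_j$. The chain rule gives
\[
\sum_{j=1}^J\mathrm{KL}(\Prob_0\,\|\,\Prob_j)\le C\omega^2\,\E_0\sum_{\ell=1}^N\frac{\sum_{j\le J}k(\lambda_\ell x_j)}{\nu_0(\lambda_\ell)}\le2C\omega^2N,
\]
where the last step uses $a_j\ge1/2$.

Take $\omega=c\sqrt{J/N}\le1$ with $c$ small. By Pinsker's and Jensen's inequalities, the total variation distance between $\Prob_0$ and $\Prob_j$, averaged over $j$, is at most $1/4$. Let $N_j$ count the cycles with a rate in $I_j^\circ$. Then
\[
\frac1J\sum_{j=1}^J\E_j[N_j]\le\frac NJ+\frac N4\le\frac{3N}4 .
\]
For some $j$, the regret under $F_j$ is thus at least $\omega N/64\ge c\sqrt{NJ}$.
\end{proof}

\subsection{A Policy for $R\ge1.9$}\label{sec:upperwide}

The constant rate $1$ has regret at most $e^2N$. It therefore remains to achieve regret $C(R+\sqrt{N\log R})$ when $N\ge R$. Reweighting across distant rates is too noisy, so we divide $[1,R]$ into short blocks. A block is used only after the data have indicated that it is safe.

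Let $J:=\lceil\log R/\log1.1\rceil$ and $\mu_j:=R^{j/J}$, and define the blocks $I_j:=[\mu_{j-1},\mu_j]$ for $1\le j\le J$. The ratio $\mu_j/\mu_{j-1}$ lies in $[1.04,1.1]$. Put $\Gamma:=\sqrt{N/J}$ and $u_j:=8+J-j$.

Call a packet \emph{$j$-relevant} if it is generated at a rate $\lambda\le\mu_j$. Its \emph{score} $\zeta$ is $e^{(\lambda-\mu_j)H}$ if it is delivered, and $0$ otherwise. The score is observable, lies in $[0,1]$, and has conditional mean $f(\mu_j)$.

Block $1$ is \emph{admitted} from the start. Block $j\ge2$ is admitted at the end of the first cycle after which
\begin{equation}\label{eq:admit}
\sum_{j\text{-relevant packets so far}}\Bigl(\zeta-\frac1{25\mu_j}\Bigr)\ge u_j .
\end{equation}
The policy runs three kinds of cycles, in the following order of priority.
\begin{enumerate}
\item \emph{Initial cycles.} The first $\lceil R\rceil$ cycles use rate $1$.
\item \emph{Probing cycles.} The admission of a block $j\ge2$ schedules a series of $\lceil N^{1/8}\rceil$ cycles at rate $\max\{1,\mu_jN^{-1/16}\}$.
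\item \emph{Regular cycles.} Let $n_j$ be the number of earlier regular cycles in block $j$, and let $L_j$ be the sum of $K_\ell/\lambda_\ell$ over them. Select an admitted block with the smallest index $(L_j-\Gamma)/n_j$, read as $-\infty$ if $n_j=0$. Choose the rate by the greedy policy on $I_j$, applied to these $n_j$ cycles only.
\end{enumerate}
The probing cycles prevent the policy from settling at a high rate before a better, somewhat lower rate has been admitted.

\begin{proposition}\label{prop:wide}
For $N\ge R\ge1.9$ and every $F\in\cP$, this policy has regret at most $C(R+\sqrt{N\log R})$.
\end{proposition}

The proof, given in Appendix~\ref{app:wide}, completes the proof of Theorem~\ref{thm:main}.

\section{Discussion and concluding remarks}\label{sec:conclusion}

For the preemptive model without generation cost, the reach of the gradient method of \cite{IMR} is set by one number. Up to load $1+\tanh1$, a stationary point is always the optimum, and strictly below this load logarithmic regret is attainable. Beyond it, SGD can be trapped, and no policy improves on regret of order $\sqrt N$ in the worst case. Analytical structure remains useful there. Our policies use it to estimate the objective over whole intervals of rates, rather than its derivative at one point.

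Some questions remain. With a generation cost, Proposition~\ref{prop:convex} gives a range of convexity, but we have not determined the minimax regret. Our benchmark is the best constant Poisson rate. As Remark~\ref{rem:realized} indicates, a policy that reacts to each individual delay can affect the realized AoI in ways that \eqref{eq:regret} does not record, and it calls for a dynamic benchmark. It would also be interesting to know whether $N^{-1/4}\Reg_N^*(\rc+zN^{-1/4})$ converges for each fixed $z$.

\appendices

\section{Proof of Proposition \ref{prop:convex}}\label{app:convex}

Let $Y=\lambda H$, and let $\tilde\E$ denote expectation under the law tilted by $e^{-Y}/f(\lambda)$. With $m=\tilde\E[Y]$ and $m_2=\tilde\E[Y^2]$, differentiation gives
\[
\lambda^2A''(\lambda)/A(\lambda)=2(1-m+m^2)-m_2 .
\]
Since $\Phi(1,2)=1/\rc$, we have $\rho:=\lambda\E[H]<\rho_1\le\rc$. Suppose that $A''(\lambda)\le0$. Then $m>0$ and $y:=m_2/m\ge y(m)$.

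The function $t\mapsto(t-\rho)e^t$ has a positive third derivative on $[0,\infty)$. It therefore lies above its quadratic Hermite interpolant at the nodes $0,y,y$. The tilted law of $Y$ has the same first two moments as $(1-m/y)\delta_0+(m/y)\delta_y$. Consequently,
\[
0=\tilde\E[(Y-\rho)e^Y]\ge-\rho\Bigl(1-\frac my\Bigr)+\frac my(y-\rho)e^y,
\]
which is equivalent to $\rho\,\Phi(m,y)\ge1$. The function $\Phi$ decreases in both arguments, and $y(m)=y(1/m)$. Hence $\Phi(m,y)\le1/\rho_1$. This gives $\rho\ge\rho_1$, a contradiction. \qed

\section{Proof of Proposition \ref{prop:wide}}\label{app:wide}

We use two standard inequalities. By Ville's inequality, a non-negative supermartingale started at $1$ ever reaches level $z$ with probability at most $1/z$. By Burkholder's inequality, if a martingale starts at $0$ and its increments have $L^6$ norm at most $1$, then its maximal absolute value over $n$ steps has $L^6$ norm at most $C\sqrt n$.

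Note that $J\le C\log N$. Since $K_\ell$ is geometric, $K_\ell/\lambda_\ell$ has conditional mean $A(\lambda_\ell)$ and conditional sixth moment at most $CA(\lambda_\ell)^6$. Since $f$ is non-increasing,
\begin{equation}\label{eq:down}
\nu(\lambda)\ge(\lambda/\mu)\,\nu(\mu),\qquad\lambda\le\mu .
\end{equation}

\emph{Step 1: admitted blocks are safe.} Let $\alpha_j:=\max_{I_j}A$, and let $V$ be the largest $\alpha_j$ among the blocks that are admitted during the run. We claim that
\begin{equation}\label{eq:V}
\E[V^4]\le C .
\end{equation}
We have $\alpha_1\le3$. For $j\ge2$, put $z=25\nu(\mu_j)$, so that $\alpha_j\le28/z$ by \eqref{eq:down}. Only blocks with $z\le e^{-2}$ need attention. For such a block let $t=\frac12\log(1/z)\ge1$. Each score satisfies
\[
\E[e^{t\zeta}\mid\text{past}]\le\exp\{f(\mu_j)e^t\}=\exp\{\sqrt z/(25\mu_j)\}\le\exp\{t/(25\mu_j)\}.
\]
By Ville's inequality, \eqref{eq:admit} ever holds with probability at most $e^{-tu_j}\le z^4e^{-(J-j)}$. Multiplying by $\alpha_j^4$ and summing over $j$ proves \eqref{eq:V}.

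By \eqref{eq:down}, a probing cycle has $r(\lambda_\ell)\le A(\lambda_\ell)^2\le N^{1/8}V^2$. The initial and probing cycles thus contribute at most
\begin{equation}\label{eq:probecost}
e^2\lceil R\rceil+CJN^{1/4}\E[V^2]\le C(R+\sqrt N)
\end{equation}
to the regret.

\emph{Step 2: an optimal block is admitted quickly.} Let $*$ be the index of a block containing $\lambda_*$. We first show that
\begin{equation}\label{eq:flat}
\nu(\lambda)\ge0.9\,\nu_*\ge8/25,\qquad\lambda\in I_* .
\end{equation}
For $\lambda\le\lambda_*$, this follows from \eqref{eq:down}. For $\lambda=(1+d)\lambda_*$ with $0\le d\le0.1$, the Cauchy--Schwarz inequality gives $f(\lambda_*)^2\le f(\lambda)f((1-d)\lambda_*)$. Hence $(1-d^2)\nu_*^2\le\nu(\lambda)\nu_*$, as required.

Let $\sigma$ be the cycle at whose end block $*$ is admitted, capped at $N$. We set $\sigma=0$ if $*=1$. We claim that
\begin{equation}\label{eq:sigma}
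\E[\sigma^2]\le CR^2 .
\end{equation}
Assume that $*\ge2$, write $f_*:=f(\mu_*)$, and let $m$ be the number of $*$-relevant packets in cycles $1,\ldots,\sigma-1$. By \eqref{eq:flat}, $1/(25\mu_*)\le f_*/8$. The scores of these $m$ packets therefore add up to less than $u_*+f_*m/8$.

The process $\exp\sum\{(1-1/e)f_*-\zeta\}$, with the sum running over successive $*$-relevant packets, is a supermartingale. After $m$ packets its value is at least $\exp(f_*m/2-u_*)$. Hence
\begin{equation}\label{eq:mtail}
\Prob(f_*m\ge2u_*+2y)\le e^{-y},\qquad y\ge0 .
\end{equation}
Since $1/f_*\le4\mu_*$ and $\mu_*u_*\le CR$, it follows that $\E[m^2]\le CR^2$. To obtain \eqref{eq:sigma}, it suffices to show that $\Prob(\sigma-1>m)\le CN^{-2}$.

A cycle at rate $\lambda$ contains at least $1/(2f(\lambda))$ packets with probability at least $1/2$. We apply Hoeffding's inequality to each probing series. Outside an event of probability at most $J\exp(-N^{1/8}/8)$, every completed series contains at least $N^{1/8}/(8f(\lambda))$ packets, where $\lambda$ is its rate. Exclude that event, and suppose that $\sigma-1>m$. Then some cycle before $\sigma$ uses a rate above $\mu_*$. We distinguish two cases.
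\begin{itemize}
\item Suppose that $\mu_*\le RN^{-1/16}$. The initial cycles were completed before that cycle, so $m\ge R$. Hence $f_*m\ge N^{1/16}/4$.
\item Suppose that $\mu_*>RN^{-1/16}$. All initial and probing rates are then at most $\mu_*$, so the cycle is a regular one in a block $j>*$. The probing series of block $j$ was completed earlier, at a rate $\lambda\in[\mu_*N^{-1/16},\mu_*]$. By \eqref{eq:flat}, $f_*/f(\lambda)\ge0.9N^{-1/16}$. Hence $f_*m\ge N^{1/16}/10$.
\end{itemize}
Since $u_*\le C\log N$, the bound \eqref{eq:mtail} gives $\Prob(f_*m\ge N^{1/16}/10)\le CN^{-2}$. This proves \eqref{eq:sigma}.

\emph{Step 3: the index of the optimal block stays low.} Give each block its own source of randomness for its regular cycles. The regular cycles of block $*$ then form an initial segment of an infinite run of the greedy policy on $I_*$. In this step we number cycles along that run. For $\mu\in I_*$, we have $\lambda_i-\mu\le\lambda_i/11$. Writing $|I_*|$ for the length of the block, we obtain
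\[
\bigl(|X_i(\mu)|+|I_*|\,|X_i'(\mu)|\bigr)^6\le C(1+\lambda_iD_i)^6e^{6\lambda_iD_i/11}\le Ce^{3\lambda_iD_i/4}.
\]
The conditional mean of $e^{3\lambda_iD_i/4}$ is $f(\lambda_i/4)/f(\lambda_i)\le4\nu_*/\nu(\lambda_i)\le5$. We bound $\max_{I_*}|M_n|$ by $|M_n(\mu_*)|+\int_{I_*}|M_n'(\mu)|\,\dd\mu$ and apply Burkholder's inequality. This gives $\|\max_{I_*}|M_n|\|_6\le C\sqrt n$. By \eqref{eq:greedy} and \eqref{eq:flat},
\[
\|A(\lambda_{n+1})-A_*\|_6\le C/\sqrt n .
\]
Let $W_n:=\sum_{i\le n}(K_i/\lambda_i-A_*)$. We sum the last bound, and apply Burkholder's inequality to $\sum_i\{K_i/\lambda_i-A(\lambda_i)\}$. This yields $\|\max_{i\le n}|W_i|\|_6\le C\sqrt n$.

Define $Z:=\sup_{n\ge1}(W_n-\Gamma)^+/n$. The index of block $*$ never exceeds $A_*+Z$. We split the supremum into the ranges $2^i\le n<2^{i+1}$ and use $((W-\Gamma)^+)^2\le\min\{W^6/\Gamma^4,W^2\}$. This gives
\begin{equation}\label{eq:Z}
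\E[Z^2]\le C\sum_{i\ge0}\min\{2^i\Gamma^{-4},\,2^{-i}\}\le C\Gamma^{-2}.
\end{equation}

\emph{Step 4: the cost of the regular cycles.} Let $\mathcal C_j\subseteq\{1,\ldots,N\}$ be the set of regular cycles of block $j$. Suppose that the last of them comes after cycle $\sigma$. Block $*$ was available at that time, so the index of block $j$ was at most $A_*+Z$. The sum of $K_\ell/\lambda_\ell-A_*$ over the other cycles in $\mathcal C_j$ is then at most $\Gamma+|\mathcal C_j|Z$. In every case, therefore,
\[
\sum_{\ell\in\mathcal C_j}\Bigl(\frac{K_\ell}{\lambda_\ell}-A_*\Bigr)\le(\Gamma+|\mathcal C_j|Z)\mathbf 1\{\mathcal C_j\ne\emptyset\}+\max_{\ell\in\mathcal C_j}\frac{K_\ell}{\lambda_\ell}+\sum_{\ell\in\mathcal C_j,\ \ell\le\sigma}\frac{K_\ell}{\lambda_\ell},
\]
where an empty maximum is zero.

The events $\{\ell\in\mathcal C_j\}$ and $\{\ell\le\sigma\}$ are determined before cycle $\ell$. When taking expectations, we may thus replace $K_\ell/\lambda_\ell$ by $A(\lambda_\ell)$ in both sums. Conditionally on the history at the admission of block $j$, the sixth-moment bound shows that the maximum has mean at most $C\alpha_jN^{1/6}$.

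On $I_j$ we have $r(\lambda)\le\alpha_j\{A(\lambda)-A_*\}$. Multiplying by $\alpha_j$ and summing over $j$, we find that the regular cycles contribute at most
\[
\E[V(J\Gamma+NZ)]+CJN^{1/6}\E[V^2]+\E[V^2\sigma]
\]
to the regret. By \eqref{eq:V}, \eqref{eq:sigma}, \eqref{eq:Z} and the Cauchy--Schwarz inequality, this is at most $C(\sqrt{NJ}+R)$. Adding \eqref{eq:probecost} and using $J\le C\log R$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc.\ IEEE INFOCOM}, 2012.

\bibitem{Najm} E.~Najm, R.~Yates, and E.~Soljanin, ``Status updates through M/G/1/1 queues with HARQ,'' arXiv:1704.03937, 2017.

\bibitem{Inoue2019} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, 2019.

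\bibitem{IMR} Y.~Inoue, M.~Mandjes, and L.~Ravner, ``Structure-aware online optimization of the age of information with unknown system statistics,'' arXiv:2610.13142, 2026.

\bibitem{Tang} H.~Tang, Y.~Chen, J.~Wang, P.~Yang, and L.~Tassiulas, ``Age optimal sampling under unknown delay statistics,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~69, 2023.

\bibitem{Chen} X.~Chen, Y.~Liu, and G.~Hong, ``An online learning approach to dynamic pricing and capacity sizing in service systems,'' arXiv:2009.02911, 2020.

\bibitem{Cayci} S.~Cayci, A.~Eryilmaz, and R.~Srikant, ``Continuous-time multi-armed bandits with controlled restarts,'' arXiv:2007.00081, 2020.

\bibitem{Pal} A.~Pal and V.~V.~Prasad, ``Landau theory of restart transitions,'' arXiv:1904.07590, 2019.

\bibitem{Broder} J.~Broder and P.~Rusmevichientong, ``Dynamic pricing under a general parametric choice model,'' \emph{Oper.\ Res.}, vol.~60, 2012.

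\bibitem{Karlin} S.~Karlin and W.~J.~Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{Gill} R.~D.~Gill and B.~Y.~Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.

\bibitem{Auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E.~Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J.\ Comput.}, vol.~32, 2002.

\bibitem{MOSS} J.-Y.~Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc.\ COLT}, 2009.

\bibitem{Balancing} Y.~Abbasi-Yadkori, A.~Pacchiano, and M.~Phan, ``Regret balancing for bandit and RL model selection,'' arXiv:2006.05491, 2020.

\end{thebibliography}
\end{document}
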